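# On the Limits of Elitist Search under Multiplicative Noise with Negative Fitness Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jebalia and Auger proved that the scale-invariant $(1+1)$-ES diverges on the sphere when a lower bounded multiplicative noise can make the fitness negative. We determine what the best elitist algorithm can achieve when negative values occur. The algorithm may sample and recommend arbitrary points, but it learns a fitness value only if that value is among the $\mu$ best so far. For fixed dimension and fixed $\mu$, the optimal error after $n$ evaluations has order $(\ln n)^{-7/4}$ in probability under Gaussian noise. If the noise density has a lower endpoint below $-1$ and behaves there like a power $t^{a-1}$ times a smooth factor, the order is $n^{-1/a}$ for $a<2$, $(n\ln n)^{-1/2}$ for $a=2$, and $n^{-3/(2a+2)}$ for $a>2$. These orders are attained by algorithms that know the noise law, the budget and a cube containing the optimum. For every bounded unimodal density with finite mean that allows both signs of the fitness, error $o(1/n)$ is impossible.

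## 1 Introduction

Elitist Evolution Strategies (ES) keep the best fitness values they have seen and discard the others. We study the cost of this rule on the sphere function with multiplicative noise,

$$\mathcal F(x)=\|x-x^*\|^2(1+\mathcal N),\qquad x\in\mathbb R^d. \tag{1}$$

Here $x^*$ is unknown, and every evaluation uses an independent copy of $\mathcal N$.

Arnold and Beyer [2] analysed the overvaluation of the parent in the $(1+1)$-ES in the limit of large dimension. In finite dimension, Jebalia and Auger [8] found a dichotomy governed by the lower endpoint $m_{\mathcal N}$ of the noise, which they assumed finite. The scale-invariant $(1+1)$-ES converges if $m_{\mathcal N}>-1$ and diverges if $m_{\mathcal N}<-1$. Jebalia, Auger and Hansen [9] then established log-linear behavior. These are the results closest to ours, and they concern one algorithm. It is suggested in [8] that negative values defeat reasonable search algorithms more generally. This leaves open how much could be recovered by a better mutation operator, a population, or a recommendation other than the parent.

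Other work does not answer this question. The lower bounds of [7, 12] for noisy optimization rely on noise that does not vanish at the optimum. Doerr and Lengler [3] introduced elitist black-box models for noiseless discrete problems. We borrow their idea of treating elitism as a restriction on information, without their restrictions to ranks and bounded memory. On the discrete LeadingOnes problem, keeping noisy values without reevaluation can even improve robustness [1].

We prove lower bounds for all elitist algorithms on (1), with matching upper bounds for two families of noise laws. These families contain the uniform and Gaussian noises with which divergence is observed in [8]. The optimum can still be located, but only slowly, and the two noises behave very differently. In fixed dimension and at fixed confidence, accuracy $\epsilon$ costs $\Theta(1/\epsilon)$ evaluations for the uniform noise and $\exp(\Theta(\epsilon^{-4/7}))$ for the Gaussian noise.

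Section 2 explains the mechanism. Section 3 gives the model, the results and sketches of the proofs. Section 4 compares with non-elitist search. Complete proofs are in the Appendix.

## 2 Motivations

**Elementary remarks on negative records.** Put $V=-(1+\mathcal N)$. Suppose that the best value so far, the *record*, is $-T<0$, and that we evaluate a point at distance $R\sqrt T$ from $x^*$. The new record is $-TU_R$, where

$$U_R=\max(1,R^2V).$$

Successes carry information about $R$, and hence about $x^*$. They also increase $T$, so that later successes must be sought farther away, where a displacement of $x^*$ is harder to detect. To measure this loss, define

$$b(R)=E\,[1-1/U_R]. \tag{2}$$

The evaluation decreases $1/T$ by $b(R)/T$ on average. Since $1/T$ stays positive, these costs have a bounded expected sum over the whole run. An elitist algorithm therefore has a second budget besides the number of evaluations, and this budget does not grow with time.

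**A heuristic for Gaussian noise.** Take $T$ of order one and sample at distance $v^{-1/2}$, with $v$ large. The success probability is roughly $e^{-cv^2}$. It changes by a constant factor when $x^*$ moves by $v^{-5/2}$. Each success increases $T$ by a fraction of order $v^{-2}$, so about $v^2$ successes are available before $T$ doubles. Averaging over them gives accuracy $v^{-5/2}/\sqrt{v^2}=v^{-7/2}$. With $n$ evaluations, $v$ can be at most of order $\sqrt{\ln n}$. This suggests the accuracy $(\ln n)^{-7/4}$, which the next section proves optimal.

## 3 Optimal accuracy of elitist search

**Mathematical model for elitist search.** Fix integers $d,\mu\ge1$. At step $k$ the algorithm chooses $Y_k\in\mathbb R^d$, whose fitness is $\mathcal F_k=-\|Y_k-x^*\|^2V_k$. The $V_k$ are independent copies of $V$. Let $\Theta_k$ be the $\mu$-th smallest of $\mathcal F_1,\dots,\mathcal F_{k-1}$, with $\Theta_k=+\infty$ for $k\le\mu$. The algorithm observes

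$$Z_k=\min(\mathcal F_k,\Theta_k). \tag{3}$$

It is *$\mu$-elitist* if each $Y_k$ is a measurable function of $Z_1,\dots,Z_{k-1}$ and an independent random seed, and its recommendation $\hat X_n$ is a measurable function of $Z_1,\dots,Z_n$ and the seed. The observations determine the $\mu$ smallest values, and hence the thresholds.

Memory and computation are unlimited. The model contains every $(\mu+\lambda)$-ES without reevaluation whose adaptation uses neither the values nor the mutual ranks of discarded offspring. Recombination, step-size adaptation and covariance adaptation are otherwise arbitrary. The algorithm is not told its distance to $x^*$, which the idealized scale-invariant rule requires.

We assume throughout that $V$ has a density $p$ and a finite mean, and that $0<P(V>0)<1$. Thus negative fitness values occur. The inequality $P(V>0)<1$ follows from the usual condition $E(1+\mathcal N)>0$. We consider two families.

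- **(B$_a$)**, with $a>0$. The number $A=-(1+m_{\mathcal N})$ is positive and finite, and $p(v)=(A-v)^{a-1}\varphi(v)$ on $(0,A)$, where $\varphi$ is positive and $C^1$ on $[0,A]$.
- **(T$_\beta$)**, with $\beta>0$. The density $p$ is positive and $C^1$ on $[0,\infty)$. For large $v$, the ratio $-p'(v)/p(v)$ lies between two positive multiples of $v^{\beta-1}$.

Define $r_n$ by the following table.

| Assumption | $r_n$ | Examples of centred noise |
|---|---|---|
| (B$_a$), $a<2$ | $n^{-1/a}$ | uniform, or Gaussian conditioned on a bounded interval ($a=1$) |
| (B$_2$) | $(n\ln n)^{-1/2}$ | symmetric triangular |
| (B$_a$), $a>2$ | $n^{-3/(2a+2)}$ | rescaled Beta$(a,a)$ |
| (T$_\beta$) | $(\ln n)^{-3/2-1/(2\beta)}$ | Gaussian ($\beta=2$), Laplace ($\beta=1$) |

Write $K=[0,1]^d$.

**Theorem 1.** *Fix $d$ and $\mu$, and assume (B$_a$) or (T$_\beta$).*

1. *Let $x^*$ be uniform on $K$ and let $\epsilon_n=o(r_n)$. For every sequence of $\mu$-elitist algorithms, the $n$-th using $n$ evaluations, $P(\|\hat X_n-x^*\|\le\epsilon_n)\to0$.*
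2. *For every $\delta>0$ there is a constant $C_\delta$, depending also on $d$ and the noise law, with the following property. For all large $n$, some $1$-elitist algorithm using $n$ evaluations satisfies $P(\|\hat X_n-x^*\|\le C_\delta r_n)\ge1-\delta$ for every $x^*\in K$.*

**Theorem 2.** *If $p$ is bounded and unimodal, the first statement of Theorem 1 holds with $r_n=1/n$, without assuming (B$_a$) or (T$_\beta$).*

*Proof of Theorems 1 and 2.* The lower bounds are Proposition 1, and the upper bound is Proposition 2. □

Uniform noise shows that Theorem 2 cannot be improved over its class.

The lower bounds use a classical tool, the sum of conditional Hellinger distances [6], in a form that we prove in the Appendix. For two laws, put $h(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$. Their total variation distance satisfies $h\le\mathrm{TV}\le\sqrt{2h}$. Let $h_k(\epsilon)$ be the value of $h$ between the two conditional laws of $Z_k$, given the seed and the earlier observations, that correspond to the optima $x^*$ and $x^*+\epsilon\mathrm e_1$.

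**Lemma 1.** *Let $x^*$ be uniform on $K$ and let $0<\epsilon_n\to0$. Consider a sequence of algorithms, each returning a point $\hat X$ after a prescribed finite number of evaluations. If $\sum_k h_k(3j\epsilon_n)\to0$ in probability for every fixed integer $j\ge1$, then $P(\|\hat X-x^*\|\le\epsilon_n)\to0$.*

**Proposition 1 (Lower bound).** *The first statement of Theorem 1 holds under (B$_a$) and under (T$_\beta$). It also holds for bounded unimodal $p$ with $r_n=1/n$.*

*Sketch of the proof (details in the Appendix).* With high probability, the threshold is negative and bounded away from zero after a bounded number of steps. From then on, the Hellinger distance created by a shift $\epsilon=o(r_n)$ is at most $C(\epsilon/r_n)^2$ times the cost of the evaluation, plus $o(1/n)$. The total cost is bounded, so Lemma 1 applies. □

**Proposition 2 (Upper bound).** *The second statement of Theorem 1 holds under (B$_a$) and under (T$_\beta$).*

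*Sketch of the proof (details in the Appendix).* We repeatedly shrink a cube containing $x^*$. For each coordinate, we sample on both sides of the centre and move *away* from the side that produces better fitness values. The sampling radius makes successes rare enough that the record is unlikely to double during the whole run. □

Comparing information with cost is in the spirit of capacity per unit cost [13]. The rates for $a\le2$ are those of classical location estimation with a singular density, and our Hellinger estimates in that case are the classical ones [5]. The information in the records of a fixed independent sequence is studied in [4]. Here the algorithm controls the law of each observation, and the rates for $a>2$ and for (T$_\beta$) come from balancing its two budgets.

## 4 Discussion and conclusion

Under the assumptions of either theorem, no elitist algorithm converges log-linearly. More precisely, for almost every $x^*$, the event $\|\hat X_n-x^*\|=o(r_n)$ has probability zero. Otherwise Egorov's theorem would give a deterministic sequence $\epsilon_n=o(r_n)$ contradicting Proposition 1 on some unit cube.

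The parent $X_n$, that is, the best point so far, does worse than the optimal recommendation. Once the record is below $-t_0$, we have $\|X_n-x^*\|^2\ge t_0/\max_{k\le n}V_k$. Under (B$_a$) the parent therefore stays away from the optimum. Under Gaussian noise its distance is at least of order $(\ln n)^{-1/4}$ in probability.

In [8] the failure is attributed to the noise model rather than to plus selection, since a comma strategy is also seen to diverge. The barrier proved here does come from discarding values. The following variant of the Kiefer–Wolfowitz method [10] shows this. Linear convergence under relative noise is a classical phenomenon [11], and we include the statement only for comparison.

**Proposition 3.** *Suppose that $\mathcal N$ has a bounded density and finite variance, and that $E(1+\mathcal N)>0$. Some algorithm that knows the noise law and sees all fitness values satisfies $\limsup_n\frac1n\ln\|\hat X_n-x^*\|<0$ almost surely, for every $x^*$.*

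Under Gaussian noise, elitism thus raises the cost of accuracy $\epsilon$ from $O(\ln(1/\epsilon))$ to $\exp(\Theta(\epsilon^{-4/7}))$. No fixed population size changes this order.

Our statements are asymptotic in $n$, and we do not determine how the constants depend on $d$, $\mu$ or the noise. As observed in [8], weak Gaussian noise may produce no negative value within any practical budget. The optimal algorithms use the value of the record, and we do not know whether comparisons alone attain the same rates.

## Appendix

**Notation and elementary estimates.** The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and the noise law. Put

$$S(v)=P(V>v),\qquad g(z)=e^zp(e^z),\qquad \psi=\sqrt g .$$

To $R>0$ we associate $v=R^{-2}$ and $z=\ln v$. Then $\ln U_R$ has density $g(z+t)$ on $t>0$, and an atom at zero of mass at least $P(V\le0)>0$. Moreover,

$$P(U_R>1)=S(v),\qquad \partial_RP(U_R>1)=\frac{2g(z)}R,\qquad b(R)=\int_0^\infty(1-e^{-t})g(z+t)\,dt .$$

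Under (B$_a$) we divide all fitness values by $A$, so that $A=1$. Then $g$ vanishes on $(0,\infty)$, and $g(z)=e^z(1-e^z)^{a-1}\varphi(e^z)$ for $z<0$. Hence

$$g(-y)\asymp y^{a-1},\quad \psi'(-y)^2\le Cy^{a-3}\quad(0<y\le2),\qquad \int_{-\infty}^{-2}\psi'^2<\infty. \tag{4}$$

For $R=1+u$ with $0<u\le1$, it follows that

$$P(U_R>1)\asymp u^a,\qquad \partial_RP(U_R>1)\asymp u^{a-1},\qquad b(R)\asymp u^{a+1}. \tag{5}$$

Under (T$_\beta$), we have $-(\ln g)'(z)\asymp v^\beta$ for large $v$. So for $v$ above a large constant $v_0$, we have $g(z+t)\le g(z)e^{-cv^\beta t}$ when $t\ge0$, and $g(z+t)\asymp g(z)$ when $|t|\le4v^{-\beta}$. Integration gives, for $v\ge v_0$,

$$-\ln S(v)\asymp v^\beta,\qquad g(z)\asymp v^\beta S(v),\qquad b(R)\asymp v^{-\beta}S(v),\qquad \int_z^\infty\psi'^2\le Cv^{2\beta}S(v). \tag{6}$$

In particular, $g$, $S$ and $b$ change by bounded factors when $z$ moves by at most $4v^{-\beta}$. Also $\int_{\mathbb R}\psi'^2<\infty$, because $(\ln g)'$ is bounded for $v\le v_0$.

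**Proof of Proposition 1.** By Lemma 1, it suffices to show that $\sum_{k\le n}h_k(\epsilon_n)\to0$ in probability for every positive sequence $\epsilon_n=o(r_n)$.

Fix $\delta>0$. Choose $k_0$ so that at least $\mu$ of $V_1,\dots,V_{k_0}$ are positive with probability at least $1-\delta/2$. By Lemma 2 below, and since $V$ has no atom at zero, there is $\rho>0$ such that for every algorithm, with probability at least $1-\delta/2$, both $\|Y_k-x^*\|>\rho$ and $|V_k|>\rho$ hold for all $k\le k_0$. With $t_0=\rho^3$, the event $G=\{\Theta_{k_0+1}\le-t_0\}$ therefore has probability at least $1-\delta$.

On $G$ and for $k>k_0$, put

$$T_k=-\Theta_k\ge t_0,\qquad R_k=\|Y_k-x^*\|/\sqrt{T_k}.$$

Given $x^*$ and the past, $-Z_k/T_k$ has the law of $U_{R_k}$. Let $\Phi_k$ be the sum of the reciprocal absolute values of the $\mu$ smallest fitness values before step $k$. An accepted value replaces $\Theta_k$ among them, so $\Phi_k-\Phi_{k+1}=1/T_k-1/|Z_k|$. Since $0\le\Phi_k\le\mu/t_0$, summing conditional expectations gives

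$$E\Big[1_G\sum_{k_0<k\le n}\frac{b(R_k)}{T_k}\Big]\le\frac{\mu}{t_0}. \tag{7}$$

Shifting $x^*$ by $\epsilon_n\mathrm e_1$ changes $R_k$ by at most $\epsilon_n/\sqrt{T_k}$. Lemma 3 below, applied with $\Delta_n=\epsilon_n/\sqrt{t_0}$, and (7) yield

$$E\Big[1_G\sum_{k_0<k\le n}h_k(\epsilon_n)\Big]\le C\,\frac{\epsilon_n^2}{r_n^2}\,\frac\mu{t_0}+o(1)\longrightarrow0 .$$

The first $k_0$ terms tend to zero in probability by Lemma 2. As $\delta$ is arbitrary, the claim follows. □

**Proof of Lemma 1.** Fix an algorithm, two optima $x$ and $x'=x+\epsilon\mathrm e_1$, and $\theta\in(0,1)$. Let $\tau$ be the first $k$ with $h_1+\dots+h_k>\theta$, and let $\tau=\infty$ if there is none. Each $h_k$ is determined before $Z_k$ is observed. Truncate the transcript by keeping only the seed and the observations with $k<\tau$.

Let $L_k$ be the ratio of the conditional densities of $Z_k$ under $x'$ and $x$. Under $P_x$, the conditional mean of $\sqrt{L_k}$ is $1-h_k$. Hence $\prod_{k<\tau}\sqrt{L_k}/(1-h_k)$ has mean one. Since $\prod_{k<\tau}(1-h_k)\ge1-\theta$, we get $E_x\prod_{k<\tau}\sqrt{L_k}\ge1-\theta$. The two laws of the truncated transcript are thus within total variation $\sqrt{2\theta}$. For any event $B$ of the full transcript, $B\cap\{\tau=\infty\}$ is an event of the truncated one. Therefore

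$$P_x(B)\le P_{x'}(B)+\sqrt{2\theta}+P_x\Big(\sum_kh_k>\theta\Big).$$

Take $B=\{\|\hat X-x\|\le\epsilon_n\}$ and $\epsilon=3j\epsilon_n$, and integrate over $x\in K$. Since $\theta$ is arbitrary, for each fixed $j$,

$$P(\|\hat X-x^*\|\le\epsilon_n)\le\int_{K+3j\epsilon_n\mathrm e_1}P_y\big(\|\hat X-y+3j\epsilon_n\mathrm e_1\|\le\epsilon_n\big)\,dy+o(1).$$

For fixed $y$, the events on the right are disjoint for different $j$. For $j\le J$ and large $n$, all the shifted cubes lie in one box of volume 2. Averaging over $j\le J$ bounds the upper limit of the left side by $2/J$, and $J$ is arbitrary. □

**Lemma 2.** *Let $x^*$ be uniform on $K$ and fix $k_0\ge0$. Uniformly over all algorithms:*

1. *$P(\|Y_k-x^*\|\le\rho\text{ for some }k\le k_0)\to0$ as $\rho\to0$;*
2. *$\sum_{k\le k_0}h_k(\epsilon)\to0$ in probability as $\epsilon\to0$.*

*Proof.* Both statements are trivial for $k_0=0$. Let $\rho_k$ and $\rho_k'$ be the distances from $Y_k$ to $x^*$ and $x^*+\epsilon\mathrm e_1$. Taking the minimum with $\Theta_k$ cannot increase total variation, so $h_k(\epsilon)\le\mathrm{TV}(\rho_k^2V,\rho_k'^2V)$. We have $|\rho_k'/\rho_k-1|\le\epsilon/\rho_k$. Also $\mathrm{TV}(V,tV)\to0$ as $t\to1$, since dilations are continuous in $L^1$. Thus the first statement for $k_0$ implies the second for $k_0$.

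Now apply Lemma 1 with $\hat X=Y_{k_0+1}$, along arbitrary sequences of algorithms and of radii tending to zero. This gives the first statement for $k_0+1$ and completes the induction. □

**Lemma 3.** *Under any of the assumptions of Proposition 1, let $\Delta_n=o(r_n)$. Uniformly over $R,R'\ge0$ with $\Delta:=|R-R'|\le\Delta_n$,*

$$h(U_R,U_{R'})\le C\,\frac{\Delta^2}{r_n^2}\,b(R)+o(1/n).$$

*Proof.* Write $h$ for the left side and take $n$ large. For $R,R'>0$ put

$$D=\int_0^\infty\big(\psi(z+t)-\psi(z'+t)\big)^2dt .$$

By Cauchy–Schwarz, the masses of the two atoms differ by at most $2\sqrt D$. Both masses are at least $P(V\le0)$, so $h\le CD$. If $\psi$ is locally absolutely continuous, Cauchy–Schwarz and Fubini then give

$$h\le C(z-z')^2\int_{\min(z,z')}^\infty\psi'^2. \tag{8}$$

*Case (B$_a$).* If $R,R'\le1$, then $h=0$. Otherwise both exceed $1/2$, and $\zeta:=|z-z'|\le4\Delta$.

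Suppose that $a\le2$. We have $D\le\int_{\mathbb R}(\psi(y+\zeta)-\psi(y))^2dy$. Splitting this integral at $y=-8\Delta$ gives

$$D\le2\int_{-8\Delta}^0g+16\Delta^2\int_{-\infty}^{-4\Delta}\psi'^2 .$$

By (4), this is at most $C\Delta^a$ if $a<2$, and at most $C\Delta^2\ln(1/\Delta)$ if $a=2$. Both bounds are $o(1/n)$.

Suppose that $a>2$, so that $\psi$ is locally absolutely continuous. Put $u=\min(1,(R-1)_+)$. By (4) and (8), $h\le C\Delta^2(u+\Delta)^{a-2}$. By (5) and the monotonicity of $b$, we have $b(R)\ge cu^{a+1}$. Let $w=r_n^{2/3}=n^{-1/(a+1)}$, so that $w\ge\Delta$. Considering $u\ge w$ and $u<w$ separately gives

$$(u+\Delta)^{a-2}\le Cw^{-3}(u^{a+1}+w^{a+1}).$$

Hence $h\le C(\Delta/r_n)^2(b(R)+1/n)$, as required.

*Case (T$_\beta$).* By (6), we can choose $\bar v\asymp(\ln n)^{1/\beta}$ with $S(\bar v/2)\le n^{-2}$. Then $r_n^{-2}\asymp\bar v^{3\beta+1}$ and $\Delta\sqrt{\bar v}\le C\bar v^{-3\beta/2}$.

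If $R\le\bar v^{-1/2}$, then $R'\le(\bar v/2)^{-1/2}$. Both success probabilities are at most $n^{-2}$, and so is $h$.

Otherwise $v<\bar v$, and $|z-z'|\le4\Delta\sqrt v\le4v^{-\beta}$. If $v\ge 2v_0$, then (6) and (8) give

$$h\le C\Delta^2v^{2\beta+1}S(v)\le C\Delta^2v^{3\beta+1}b(R)\le C(\Delta/r_n)^2b(R).$$

If $v<2v_0$, then $b(R)\ge c$ and (8) gives $h\le C\Delta^2$, which suffices.

*Bounded unimodal case.* The variation of $g$ on $[y,\infty)$ equals that of $v\mapsto vp(v)$ on $[e^y,\infty)$. It is at most

$$e^{-y/2}\Big(\int_0^\infty v^{1/2}p(v)\,dv+\int_0^\infty v^{3/2}|dp(v)|\Big)\le Ce^{-y/2}.$$

The last integral is finite by unimodality, integration by parts and $E|V|<\infty$. For $z<z'$, Fubini's theorem now gives

$$h\le\mathrm{TV}\le\int_0^\infty|g(z+t)-g(z'+t)|\,dt\le C\int_z^{z'}e^{-y/2}dy\le C\Delta=o(1/n).$$

The case of a zero radius follows by taking a limit. □

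**Proof of Proposition 2.** We use the radii $R_\ell$, functions $\chi_\ell$ and numbers $N_\ell,\eta_\ell,\ell_0,\gamma$ of Lemma 4 below. Let $\ell_1\le\ell_0$ be a small constant, to be chosen in terms of $\delta$.

*Initialization.* Evaluate the point $-\Lambda\mathrm e_1$ until a negative value $-T_0$ appears. There are constants $k_0$ and $Q$, independent of $\Lambda$, such that with probability at least $1-\delta/2$ this takes at most $k_0$ steps and the last noise variable $V$ lies in $[1/Q,Q]$. Choose $\Lambda=\sqrt{Qd}/\ell_1$. On this event,

$$\sqrt d/\ell_1\le\sqrt{T_0}\le(\Lambda+\sqrt d)\sqrt Q .$$

Condition on such an initialization and take $\sqrt{T_0}$ as the unit of length. The record is now $-1$, and the centre $\hat x$ of $K$ satisfies $\|\hat x-x^*\|_\infty\le\ell_1/\sqrt d$.

*Stages.* Put $\ell_j=(3/4)^{j-1}\ell_1$, and let $J$ be the last index with $\ell_J\ge r_n/\ell_1$. In stage $j\le J$, write $\ell=\ell_j$. For each coordinate $i$, make $q_j=\lceil N_\ell/\eta_\ell\rceil$ evaluations at the points

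$$\hat x+sR_\ell\sqrt T\,\mathrm e_i .$$

Here $-T$ is the current record and $s$ is a fresh uniform sign. Let $\Sigma_i$ be the sum of $s\chi_\ell(U)$ over these evaluations, where $U=-Z/T$ is the normalized observation. When all coordinates have been treated, increase $\hat x_i$ by $\ell/(4\sqrt d)$ if $\Sigma_i<0$, and decrease it by that amount otherwise. Return $\hat x$ after stage $J$, or earlier if the budget is exhausted.

*Analysis.* Say that the run *fails* at the first moment when $T>2$, or when a stage $j$ ends with $\|\hat x-x^*\|_\infty>\ell_{j+1}/\sqrt d$.

Consider an evaluation in stage $j$ before failure, and put $\xi=x^*-\hat x$. Since $\|\xi\|\le\ell$ and $T\ge1$, the two possible normalized distances

$$R_\pm=\big\|\pm R_\ell\mathrm e_i-\xi/\sqrt T\big\|$$

lie in $[R_\ell-\ell,R_\ell+\ell]$.

If $|\xi_i|\le\ell/(2\sqrt d)$, either move leaves an error of at most $3\ell/(4\sqrt d)$ in coordinate $i$. Suppose that $\xi_i>\ell/(2\sqrt d)$, the negative case being symmetric. It then suffices that $\Sigma_i<0$. We have $R_-^2-R_+^2=4R_\ell\xi_i/\sqrt T$ and $R_-+R_+\le4R_\ell$, so

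$$R_--R_+\ge\frac{\ell}{2\sqrt{2d}}.$$

By (9), each term of $\Sigma_i$ has conditional mean at most $-c$ and conditional second moment at most $CN_\ell$. Apply Chebyshev's inequality to the martingale of centred terms, stopped at failure. The probability that the test ends with $\Sigma_i\ge0$ and no earlier failure is at most $CN_\ell/q_j\le C\eta_\ell$.

Put $\eta=\sum_{j\le J}\eta_{\ell_j}$. Summing two geometric series gives $\eta\le C\ell_1^\gamma$. Failure through a wrong test has probability at most $C\eta$.

Since $N_\ell\ge1$ and $\eta_\ell\le2$, we have $q_j\le3N_\ell/\eta_\ell$. By (2) and (10), the expected decrease of $1/T$, up to and including the moment of failure, is at most $C\eta$. Failure through $T>2$ requires a decrease of more than $1/2$, so by Markov's inequality it also has probability at most $C\eta$. Again by (10), the stages use at most $Cn\eta$ evaluations.

Choose $\ell_1$ so small that the failure probability is at most $\delta/2$ and the stages use at most $n/2$ evaluations. For large $n$, the whole run then fits in the budget. Without failure, the final error in the original units is at most

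$$\ell_{J+1}\sqrt{T_0}\le r_n(\Lambda+\sqrt d)\sqrt Q/\ell_1 .\qquad\square$$

**Lemma 4.** *Assume (B$_a$) or (T$_\beta$). There are $\gamma>0$ and $\ell_0\in(0,1)$ such that the following holds for large $n$ and every $\ell\in[r_n,\ell_0]$, with $\eta_\ell=\ell^\gamma+(r_n/\ell)^\gamma$. There exist $R_\ell\ge\ell$, $N_\ell\ge1$ and a bounded function $\chi_\ell$ such that, for all $R\le R'$ in $I=[R_\ell-\ell,R_\ell+\ell]$,*

$$E\chi_\ell(U_{R'})-E\chi_\ell(U_R)\ge c\,\frac{R'-R}{\ell},\qquad E\chi_\ell(U_R)^2\le CN_\ell, \tag{9}$$

$$N_\ell\le Cn\eta_\ell^2,\qquad N_\ell\,b(R)\le C\eta_\ell^2. \tag{10}$$

*Proof.* In each case we bound $N_\ell/n$ and $N_\ell b(R)$ by positive powers of $\ell$ and $r_n/\ell$. This gives (10) for small enough $\gamma$.

*Case (B$_a$), $a\ne2$.* Let $u=\ell$ if $a<2$, and $u=\max(\ell,r_n^{2/3})$ if $a>2$. Take

$$R_\ell=1+2u,\qquad \chi_\ell(t)=\frac{1_{t>1}}{\ell u^{a-1}},\qquad N_\ell=\frac{u^{2-a}}{\ell^2}.$$

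On $I$ we have $u\le R-1\le3u$. So (5) gives (9) and $N_\ell b(R)\le Cu^3/\ell^2$.

If $a<2$, then $N_\ell=n(r_n/\ell)^a$ and $u^3/\ell^2=\ell$. If $a>2$, then $N_\ell\le n(r_n/\ell)^2$ and $u^3/\ell^2\le\ell+(r_n/\ell)^2$.

*Case (B$_2$).* Let $u=\ell^{3/4}$ and $L=\ln(1/\ell)$. Take

$$R_\ell=1+2u,\qquad \chi_\ell(t)=\frac{1_{t>1}}{\ell L\max(R_\ell^2-t,\,10\ell)},\qquad N_\ell=\frac1{\ell^2L}.$$

Write $y=R_\ell^2-t$. On $I$ we have $|R^2-R_\ell^2|\le4\ell$, and the density of $U_R$ at $t\in(1,R^2)$ is of order $R^2-t$. Hence

$$E\chi_\ell(U_R)^2\le\frac C{\ell^2L^2}\int_{-4\ell}^{Cu}\frac{y+4\ell}{\max(y,10\ell)^2}\,dy\le CN_\ell .$$

For $10\ell\le y\le u$ and $R\in I$, we have $\partial_RP(U_R>t)=2tR^{-3}p(t/R^2)\ge cy$. The function $\chi_\ell$ is nondecreasing, and $U_R$ is nondecreasing in $R$. Integrating the difference of the tails against $d\chi_\ell$, and keeping only this range of $y$, gives

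$$E\chi_\ell(U_{R'})-E\chi_\ell(U_R)\ge\frac{c(R'-R)}{\ell L}\int_{10\ell}^u\frac{dy}y\ge c\,\frac{R'-R}\ell .$$

By (5), $N_\ell b(R)\le Cu^3/\ell^2=C\ell^{1/4}$. Since $\ell\ln(1/\ell)$ is increasing for small $\ell$,

$$N_\ell\le\frac1{\ell\, r_n\ln(1/r_n)}\le Cn\,\frac{r_n}\ell .$$

*Case (T$_\beta$).* By (6), we can choose $\underline v\asymp(\ln n)^{1/\beta}$ with $S(\underline v)\ge n^{-1/2}$. Let $v=\min(\ell^{-2/(2\beta+1)},\underline v)$, which is large when $\ell_0$ is small and $n$ is large. Take

$$R_\ell=v^{-1/2},\qquad \chi_\ell(t)=\frac{1_{t>1}}{\ell v^{\beta+1/2}S(v)},\qquad N_\ell=\frac1{\ell^2v^{2\beta+1}S(v)} .$$

Since $\ell/R_\ell\le v^{-\beta}$, the variable $z$ stays within $4v^{-\beta}$ of $\ln v$ on $I$. By (6), the success probability on $I$ has order $S(v)$, and its derivative in $R$ has order $v^{\beta+1/2}S(v)$. This gives (9).

Finally, $1\le N_\ell\le\sqrt n/\ell^2\le n(r_n/\ell)^2$ for large $n$, and

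$$N_\ell b(R)\le C\ell^{-2}v^{-3\beta-1}\le C\big(\ell^{2\beta/(2\beta+1)}+(r_n/\ell)^2\big).\qquad\square$$

**Proof of Proposition 3.** Put $W=1+\mathcal N$. Each round starts from an estimate $\hat x$ with error $\xi=x^*-\hat x$. Evaluate $\hat x$ once, with noise factor $W_0$, and set

$$\ell=\sqrt{|\mathcal F(\hat x)|}=\|\xi\|\sqrt{|W_0|}.$$

Stop if $\ell=0$, which almost surely means that $\hat x=x^*$. Otherwise let $\bar{\mathcal F}_{i,\pm}$ be the average of $q$ evaluations at $\hat x\pm\ell\mathrm e_i$, and add $(\bar{\mathcal F}_{i,-}-\bar{\mathcal F}_{i,+})/(4\ell\,EW)$ to each coordinate $\hat x_i$.

With exact means, this update would give $x^*$. Let $\zeta_{i,\pm}$ be the corresponding averages of $W/EW-1$. The new error is at most $\|\xi\|\,\Xi$, where

$$\Xi=\frac{(1+\sqrt{|W_0|})^2}{4\sqrt{|W_0|}}\sum_{i,\pm}|\zeta_{i,\pm}| .$$

The factors $\Xi$ of different rounds are independent and identically distributed. The assumptions give $E\big|\ln|W|\big|<\infty$ and $E|\zeta_{i,\pm}|\le C/\sqrt q$. By Jensen's inequality, $E\ln\Xi\le C-\frac12\ln q$, which is negative for a large fixed $q$. Each round uses $2dq+1$ evaluations, so the strong law of large numbers completes the proof. □
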